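# A Short Proof of the Particle Complexity Bound for Planning in Partially Observed Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller that cannot observe its state can estimate it by particle filtering and act on the estimate. For partially observed linear dynamical systems, Du, Hu, Li, Shen, Song and Wu bounded the number of particles with which such a controller nearly matches the reward of exact inference. We give a short, self-contained proof of their theorem for both Lipschitz and linear policies, with explicit constants. The key step expresses a large filtering error as the event that one sum of independent scalars with negative mean is nonnegative. This removes the matrix concentration inequality, the truncation of the noise, and the separate analysis of the total weight. The only probabilistic tools left are Jensen's inequality, Markov's inequality and a union bound.

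## 1 Introduction

Planning under partial observation requires an estimate of the hidden state. With non-Gaussian noise, the posterior mean usually has no closed form, even when the dynamics are linear. Particle filtering approximates it by simulating $N$ trajectories and averaging them with weights given by their likelihoods. When this average drives a controller, each sampling error changes an action and thereby affects all later states.

Du et al. [2021] quantified this effect for partially observed linear dynamical systems. They showed that

$$N=\tilde O\big(T^2\Delta_T^2\,d\,m^{-1}\epsilon^{-2}p^{-1}\big)$$

particles bring the reward within $\epsilon$ of the reward under exact inference, with high probability. Here $T$ is the horizon, $d$ the state dimension, $1/m$ the sub-Gaussian parameter of the noise, $\Delta_T$ a measure of stability, and $p$ the likelihood of the observations. Their proof uses six lemmas, the matrix Bernstein inequality, and a tail bound for the norm of a sub-Gaussian vector. We ask:

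> **Can the same bound be obtained from a single scalar Chernoff argument?**

**Our Contribution.** We show that it can. Our proof consists of one identity and two short lemmas. It gives the bound above for both classes of policies considered by Du et al., allows unbounded noise, and depends logarithmically on the failure probability. We make explicit two conventions that the original proof uses implicitly, and show that the theorem is false without either. We also show that the dependence on $p$ that we obtain, $p^{-1}\log(2/p)$, is sharp.

**Main Challenge and Analysis Overview.** The particle estimate is a ratio. Its numerator has unbounded terms, and its denominator can be small or zero. Du et al. estimate each past noise vector at each time. They truncate the noise, apply Bernstein's inequality to the denominator and its matrix version to the numerator, and then bound the perturbation of the quotient. That last step also needs a bound on the posterior mean, which truncating the sampled particles does not provide.

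We avoid the quotient. A weighted average of numbers $Z_i$ can exceed a level $c$ only if

$$\sum_i W_i(Z_i-c)\ge 0 .$$

This event also contains the case in which all weights vanish. When $c$ lies above the posterior mean, the summands have negative mean, so one exponential moment bounds the probability. One line of Jensen's inequality controls both that moment and the posterior mean. We apply this argument directly to the coordinates of the state, so individual noise vectors are never estimated.

**Organization.** Section 1.1 credits earlier work, and Section 2 defines the model. Section 3 states and proves the theorems. Section 4, which the proof does not use, gives the lower bound and the two counterexamples. Section 5 concludes. The Appendix treats a degenerate range of parameters.

### 1.1 Related Work

The theorem is due to Du et al. [2021], and we know of no other proof of it. We keep three of their ideas: coupling the two processes through common noise, cancelling the actions from the weights, and propagating errors by a one-step recursion. We perform the cancellation through the uncontrolled system, a classical device in work on the separation principle [Bertsekas, 1995, Georgiou and Lindquist, 2013]. What we replace is their concentration argument.

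For inference alone, the estimator is self-normalized importance sampling. Agapiou et al. [2017] bound its mean squared error, which gives sample sizes polynomial in the inverse failure probability. Exponential bounds for bounded test functions appear in Douc et al. [2011], Cardoso et al. [2022, Theorem 8] and Lim et al. [2023, Theorem 1]. The last two need a sample size quadratic in the supremum of the density ratio, which here would give $p^{-2}$. For planning, Lim et al. [2023] and Tan and Xu [2026] analyze other particle algorithms, with finitely many actions and bounded rewards.

The devices in our concentration lemma are classical. Bounding an estimator through the sign of its estimating equation comes from M-estimation [Huber, 1964], and Catoni [2012] combines it with exponential moments. Our Jensen step and series expansion follow the usual proofs of the sub-Gaussian maximal inequality and of Bernstein's inequality [Boucheron et al., 2013]. That a posterior can inherit sub-Gaussian tails from its prior is also known; see, for example, Parulekar et al. [2025, Lemma C.1]. Our proof assumes none of these results.

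## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and $x_{s:t}$ for $(x_s,\dots,x_t)$. Empty sums are zero and empty products are the identity. As in the proof of Du et al., $\tilde O$ hides logarithmic factors, including $\log(dT/\delta)$ for failure probability $\delta$.

**Problem Setup.** From a known $x_0\in\mathbb R^d$, the system evolves for $T$ steps by

$$x_{t+1}=A_tx_t+B_t\hat u_t+\xi_t,\qquad o_{t+1}=C_{t+1}x_{t+1}+\zeta_{t+1}. \tag{1}$$

All noise variables are independent. The law of $\xi_t$ is $\mu_t$, with mean $\bar\xi_t$, and $\zeta_t$ has mass function or density $\eta_t$. The matrices, the noise laws and a policy $g$ are given.

The *approximate process* runs $N$ particles from $x_0^{(i)}=x_0$, with fresh independent noise $\xi_t^{(i)}\sim\mu_t$. It plays $\hat u_t=g(\hat y_t)$, where

$$x_{t+1}^{(i)}=A_tx_t^{(i)}+B_t\hat u_t+\xi_t^{(i)},\qquad w_t^{(i)}=\prod_{s=1}^t\eta_s\big(o_s-C_sx_s^{(i)}\big),\qquad \hat y_t=\frac{\sum_i w_t^{(i)}x_t^{(i)}}{\sum_i w_t^{(i)}}.$$

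If all weights vanish, we let $\hat y_t$ be the unweighted mean. This choice matters only in the Appendix.

The *ideal process* $(x_t^*,o_t^*)$ follows (1) with the same $x_0$, $\xi_t$ and $\zeta_t$. It plays $u_t^*=g(\tilde y_t)$, where $\tilde y_t$ is the exact posterior mean. Explicitly, with $x_0'=x_0$ and fresh independent noise $\xi'_t\sim\mu_t$,

$$x'_{t+1}=A_tx'_t+B_tu_t^*+\xi'_t,\qquad w'_t=\prod_{s=1}^t\eta_s\big(o_s^*-C_sx'_s\big),\qquad \tilde y_t=\frac{\mathbb E[w'_tx'_t]}{\mathbb E[w'_t]},$$

where the expectations are over $\xi'$ only.

Let $p=\mathbb P[o_{1:T}\mid \hat u_{0:T-1},x_0]$ be the likelihood of the observations. It is the expected time-$T$ weight of a fresh particle when $\hat u_{0:T-1}$ and $o_{1:T}$ are held fixed. We will see that $p$ depends only on the real noise $(\xi,\zeta)$.

Throughout, we fix an arbitrary realization of the real noise with $p>0$. Probabilities are over the simulated noise. For a reward function $r_T$, our goal is to bound

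$$\mathrm{Gap}=\big|r_T(x_{1:T},\hat u_{0:T-1})-r_T(x^*_{1:T},u^*_{0:T-1})\big|.$$

## 3 Main Results

We give the shared assumptions first, then one theorem for each class of policies, and then a common proof.

### 3.1 Regularity Assumptions

**Assumption 3.1.** For all $t$ and all $v\in\mathbb R^d$, we have $\mathbb E_{\xi\sim\mu_t}\,e^{v^\top(\xi-\bar\xi_t)}\le e^{\|v\|^2/(2m)}$.

**Assumption 3.2.** For any two sequences of states and actions,

$$|r_T(x_{1:T},u_{0:T-1})-r_T(x'_{1:T},u'_{0:T-1})|\le L_r\Big(\sum_{t=1}^T\|x_t-x_t'\|+\sum_{t=0}^{T-1}\|u_t-u_t'\|\Big).$$

**Assumption 3.3.** For all $t$, we have $\eta_t\le1$.

Assumption 3.3 is automatic for discrete observations. Du et al. do not list it, but their proof uses that weights are at most $1$ and that every prefix of the observations has likelihood at least $p$. These are the only two consequences we need. If instead $\eta_t\le M_t$, dividing $\eta_t$ by $M_t$ in the weights changes neither process, and our results hold with $p/\prod_tM_t$ in place of $p$.

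### 3.2 Main Result for General Non-linear Policies

**Assumption 3.4.** The policy $g$ is $L_g$-Lipschitz, $\|B_t\|\le C_b$ for all $t$, and

$$\|A_{t_2}\cdots A_{t_1}\|\le C_a\rho_a^{t_2-t_1}\qquad\text{for }0\le t_1\le t_2<T.$$

Du et al. write $t_1<t_2$, here and in Assumption 3.6, but their proof also uses $t_1=t_2$. Section 4 shows that neither this case nor Assumption 3.3 can be omitted.

**Theorem 3.5** (Du et al. [2021], with explicit constants). *Let $\epsilon>0$, $\delta\in(0,1)$ and $T\ge1$. Suppose Assumptions 3.1–3.4 hold, and put*

$$\Sigma_a=1+C_a\sum_{s=0}^{T-2}\rho_a^s,\qquad \kappa=L_gC_b\sum_{s=0}^{T-2}(C_a+C_bL_g)^s,$$

$$\Delta_T=L_rL_g\Sigma_a(1+C_b\Sigma_a)(1+\kappa),\qquad K=T^2\Delta_T^2\,d\,m^{-1}\epsilon^{-2}.$$

*Then $\mathrm{Gap}\le\epsilon$ with probability at least $1-\delta$ whenever*

$$N\ge\frac{81}{p}\,\max\Big\{1,\;2K\log\frac2p\Big\}\,\log\frac{2dT}{\delta}. \tag{2}$$

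For $K\ge1$, the right side of (2) equals

$$162\,Kp^{-1}\log(2/p)\log(2dT/\delta)=\tilde O\big(T^2\Delta_T^2\,d\,m^{-1}\epsilon^{-2}p^{-1}\big).$$

This is the original bound, with the same $\Delta_T$. The Appendix checks that $\tilde O(K/p)$ particles also suffice when $K<1$.

In the stable case $\rho_a\le1$ and $C_a+C_bL_g\le1$, both $\Sigma_a$ and $1+\kappa$ are at most $T$. Then $\Delta_T\le L_rL_gT^2(1+C_bT)$, which gives the corollary of Du et al. for stable systems.

### 3.3 Main Result for Linear Policies

For a linear policy, $\kappa$ can be expressed through the closed-loop matrices.

**Assumption 3.6.** Assumption 3.4 holds with $g(x)=Gx$. In addition, $\|B_tG\|\le C_{bg}$ for all $t$, and

$$\|(A_{t_2}+B_{t_2}G)\cdots(A_{t_1}+B_{t_1}G)\|\le C_{ab}\rho_{ab}^{t_2-t_1}\qquad\text{for }0\le t_1\le t_2<T.$$

**Theorem 3.7** (Du et al. [2021], with explicit constants). *Under Assumptions 3.1–3.3 and 3.6, Theorem 3.5 holds with*

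$$\kappa=C_{bg}\Big(1+C_{ab}\sum_{s=0}^{T-3}\rho_{ab}^s\Big).$$

Again $\Delta_T$ is the original quantity. It is polynomial in $T$ when $\rho_a\le1$ and $\rho_{ab}\le1$.

### 3.4 Proof of Main Results

We first remove the actions. Let $\Phi_{t,s}=A_{t-1}\cdots A_{s+1}$. Assumption 3.4 gives

$$\sum_{s=0}^{t-1}\|\Phi_{t,s}\|\le\Sigma_a\qquad(t\le T). \tag{3}$$

Let $z_t=\sum_{s<t}\Phi_{t,s}(\xi_s-\bar\xi_s)$, and define $z_t^{(i)}$ and $z_t'$ in the same way from $\xi^{(i)}$ and $\xi'$. Actions cancel between two trajectories that share them, so

$$x_t^{(i)}-x_t=z_t^{(i)}-z_t,\qquad x_t'-x_t^*=z_t'-z_t .$$

Hence $w_t^{(i)}=\prod_{s=1}^t\eta_s\big(\zeta_s+C_s(z_s-z_s^{(i)})\big)$, and $w_t'$ is the same function of $z'$. No action appears in these expressions. Therefore the pairs $(w_t^{(i)},z_t^{(i)})$, $i=1,\dots,N$, are independent copies of $(w_t',z_t')$, and $p=\mathbb E w_T'$. Taking weighted averages in the last display gives

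$$\hat y_t-\tilde y_t=x_t-x_t^*+f_t,\qquad\text{where}\quad f_t=\frac{\sum_iw_t^{(i)}z_t^{(i)}}{\sum_iw_t^{(i)}}-\frac{\mathbb E[w_t'z_t']}{\mathbb E[w_t']}. \tag{4}$$

The first lemma controls each coordinate of $f_t$.

**Lemma 3.8** (Particle Concentration). *Let $(W_i,Z_i)$, $i=1,\dots,N$, be independent copies of a pair $(W,Z)$ of real random variables. Suppose $0\le W\le1$, $\mathbb EW\ge p>0$, and $\mathbb Ee^{\lambda Z}\le e^{\lambda^2/2}$ for all real $\lambda$. Put $\bar Z=\mathbb E[WZ]/\mathbb EW$ and $b=\sqrt{2\log(2/p)}$. Then for every $\alpha\in(0,1]$,*

$$\Pr\Big[\,\Big|\sum_iW_i(Z_i-\bar Z)\Big|\ge\alpha b\sum_iW_i\Big]\le2e^{-Np\alpha^2/81}.$$

*Proof.* Write $\mathbb E_W[Y]=\mathbb E[WY]/\mathbb EW$. This is the expectation under a probability measure with density at most $1/p$. Since $b^2\ge2\log2>1$, Jensen's inequality, used twice, gives

$$e^{|\bar Z|/b}\le\mathbb E_We^{|Z|/b}\le\big(\mathbb E_We^{b|Z|}\big)^{1/b^2}\le\Big(\frac2p\,e^{b^2/2}\Big)^{1/b^2}=e. \tag{5}$$

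Thus $X=(Z-\bar Z)/b-\alpha$ satisfies $\mathbb E_WX=-\alpha$ and $\mathbb E_We^{|X|}\le e^3$.

The exponential series shows that $e^{\lambda x}\le1+\lambda x+\lambda^2e^{|x|}$ for $0\le\lambda\le1$. Take $\lambda=\theta W$ with $\theta=\alpha/(2e^3)$. Since $W^2\le W$ and $4e^3<81$,

$$\mathbb Ee^{\theta WX}\le1+(-\theta\alpha+\theta^2e^3)\,\mathbb EW=1-\frac{\alpha^2\,\mathbb EW}{4e^3}\le e^{-p\alpha^2/81}.$$

By Markov's inequality and independence,

$$\Pr\Big[\sum_iW_i(Z_i-\bar Z-\alpha b)\ge0\Big]\le\big(\mathbb Ee^{\theta WX}\big)^N\le e^{-Np\alpha^2/81}.$$

Replacing $Z$ by $-Z$ gives the other tail. ∎

The second lemma is deterministic.

**Lemma 3.9** (Error Accumulation). *In the setting of either theorem, if $\|f_t\|\le\beta$ for all $t<T$, then $\mathrm{Gap}\le T\Delta_T\beta/\Sigma_a$.*

*Proof.* Let $h_t=x_t-x_t^*$ and $v_t=\hat u_t-u_t^*$. By (1) and (4), we have $h_0=0$ and

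$$h_{t+1}=A_th_t+B_tv_t,\qquad\|v_t\|\le L_g(\|h_t\|+\beta).$$

In the Lipschitz and linear cases, respectively,

$$\|h_{t+1}\|\le(C_a+C_bL_g)\|h_t\|+C_bL_g\beta,\qquad h_{t+1}=(A_t+B_tG)h_t+B_tGf_t .$$

Unrolling either recursion for at most $T-1$ steps gives $\|h_t\|\le\kappa\beta$ for $t<T$, with the corresponding $\kappa$. So $\|v_t\|\le V:=L_g(1+\kappa)\beta$ for $t<T$.

Since $h_t=\sum_{s<t}\Phi_{t,s}B_sv_s$, inequality (3) gives $\|h_t\|\le C_b\Sigma_aV$ for $t\le T$. By Assumption 3.2, $\mathrm{Gap}\le L_rT(1+C_b\Sigma_a)V=T\Delta_T\beta/\Sigma_a$. ∎

*Proof of Theorems 3.5 and 3.7.* Let $\sigma=\Sigma_a/\sqrt m$. By independence, Assumption 3.1 and (3),

$$\mathbb Ee^{v^\top z_t'}\le\exp\Big(\frac{\|v\|^2}{2m}\sum_{s<t}\|\Phi_{t,s}\|^2\Big)\le e^{\sigma^2\|v\|^2/2}\qquad(v\in\mathbb R^d). \tag{6}$$

By Assumption 3.3, $0\le w_T'\le w_t'\le1$, so $\mathbb Ew_t'\ge p$.

For each $t<T$, apply Lemma 3.8 with $W=w_t'$, with $Z$ each coordinate of $z_t'/\sigma$ in turn, and with $\alpha=\min\{1,1/(b\sqrt K)\}$. By (2), the $dT$ bad events have total probability at most $2dTe^{-Np\alpha^2/81}\le\delta$.

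Outside these events, $|\sum_iW_i(Z_i-\bar Z)|<\alpha b\sum_iW_i$ in every application. The inequality is strict, so the total weight is positive. Dividing by it shows that each coordinate of $f_t$ has absolute value at most $\sigma\alpha b\le\sigma/\sqrt K$. Hence

$$\|f_t\|\le\sigma\sqrt{d/K}=\frac{\Sigma_a\,\epsilon}{T\Delta_T}\qquad(t<T), \tag{7}$$

and Lemma 3.9 gives $\mathrm{Gap}\le\epsilon$. ∎

## 4 Lower Bound

Du et al. show that $\Omega(1/p)$ particles can be needed to keep some weight positive. We show that the additional factor $\log(1/p)$ in (2) is also needed.

In this section $d=1$, $x_0=0$, $B_t=0$ and $g(x)=x$, and the reward is the last action $u_{T-1}$. All constants in Assumptions 3.2, 3.4 and 3.6 are set to $1$.

**Theorem 4.1.** *For each $p\in(0,1/2]$, there is a system satisfying all our assumptions with $T=2$ and $m=1/2$, and an observation sequence of likelihood $p$, with the following property. If $N<\log(1/p)/(16p\epsilon^2)$, then with probability at least $3/32$, either all weights vanish or $\mathrm{Gap}>\epsilon$.*

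*Proof.* Take $A_t=0$, $C_1=1$, $C_2=0$ and $\xi_1=\zeta_2=0$. Put $a=\sqrt{\log(1/p)}$. Let $\xi_0$ equal $a$ and $-a$ with probability $p$ each, and $0$ otherwise. Let $\zeta_1$ be uniform on $\{a,-a\}$.

For $k\ge1$ we have $\mathbb E\xi_0^{2k}=2pa^{2k}\le2p\,k!\,e^{a^2}=2\,k!\le(2k)!/k!$. The odd moments vanish, so $\mathbb Ee^{\lambda\xi_0}\le e^{\lambda^2}$, which is Assumption 3.1.

The observations $o_1=o_2=0$ have likelihood $p$, and $u_1^*=0$ by symmetry. Let $J$ be the number of particles with positive weight. Since $\mathbb EJ=2Np$, we have $J\le4Np$ with probability at least $1/2$. If $J=0$, all weights vanish.

Given any value $J\ge1$, we have $\hat u_1=aS/J$, where $S$ is a sum of $J$ independent uniform signs. Here $\mathbb ES^2=J$ and $\mathbb ES^4\le3J^2$. By Cauchy–Schwarz, as in the Paley–Zygmund inequality,

$$\tfrac34J\le\mathbb E\big[S^2\mathbf 1\{S^2\ge J/4\}\big]\le\sqrt{3J^2\Pr[S^2\ge J/4]}.$$

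So $|\hat u_1|\ge a/(2\sqrt J)$ with conditional probability at least $3/16$. When $J\le4Np$, this is at least $a/(4\sqrt{Np})>\epsilon$. ∎

Two further examples justify the conventions of Section 3. In both, $C_t=0$ and $\xi_t\sim\mathcal N(0,1)$. All particles then have equal weight, and the ideal actions are $0$.

* *The likelihood must be normalized.* Take $T=2$, $A_t=0$ and $\zeta_t$ uniform on $[0,1/a]$, so that $p=a^2$. Then $\hat u_1\sim\mathcal N(0,1/N)$ for every $a$, while $K/p\to0$ as $a\to\infty$.
* *The case $t_1=t_2$ must be included.* Take $T=3$, $A_0=A_2=0$, $A_1=a$ and $\zeta_t=0$, so that $p=1$. Every product of two or more consecutive $A_t$ vanishes, so the conditions for $t_1<t_2$ hold with $K$ independent of $a$. But $\hat u_2\sim\mathcal N(0,(a^2+1)/N)$, so $N$ must grow with $a$.

## 5 Conclusion

Once the actions are cancelled, the particle complexity bound of Du et al. follows from one scalar exponential moment and one deterministic recursion. The argument leaves two questions open.

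**Resampling.** Resampling makes the particles dependent even after the actions are removed. Is there an equally short analysis that improves on $1/p$ in that setting?

**Non-linear Dynamics.** Lemma 3.8 does not involve the dynamics, but identity (4) and the independence of the weighted particles rely on linearity. What can replace them in non-linear systems?

## Appendix: Very Coarse Accuracy

When $K$ is very small, the first term of the maximum in (2) dominates. The original proof does not reach this range, because its concentration lemma requires relative accuracy at most $1/2$. We check that $\tilde O(K/p)$ particles suffice for every $K>0$.

**Lemma A.1.** *In the setting of either theorem, put*

$$N_0=\frac{81}{p}\log\frac{2dT}{\delta},\qquad b=\sqrt{2\log(2/p)},\qquad c=\sqrt{2\log(2dTN_0/\delta)}.$$

*For every positive integer $N\ge K(b+c)^2N_0$, we have $\mathrm{Gap}\le\epsilon$ with probability at least $1-\delta$.*

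*Proof.* If $N\ge N_0$, then (2) holds and we are done. Otherwise $b+c<1/\sqrt K$.

By (6), Markov's inequality and a union bound, every coordinate of every $z_t^{(i)}$ with $t<T$ lies in $[-\sigma c,\sigma c]$, except with probability $2dTNe^{-c^2/2}\le\delta$. The same then holds for every convex combination of $z_t^{(1)},\dots,z_t^{(N)}$. This includes the unweighted mean, which replaces the first ratio in (4) when all weights vanish.

By (5), every coordinate of $\mathbb E[w_t'z_t']/\mathbb E[w_t']$ lies in $[-\sigma b,\sigma b]$. So each coordinate of $f_t$ has absolute value at most $\sigma(b+c)<\sigma/\sqrt K$. Thus (7) holds, and Lemma 3.9 gives $\mathrm{Gap}\le\epsilon$. ∎
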